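# MC-IDS: Competing with the Bayes-Optimal Learner in Contextual POMDPs via a Multiscale Information-Directed Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$ episodes of a contextual POMDP whose latent context takes one of $N$ values. Shi, Dorothy and Fu (2026) bound the Bayesian regret of their C-IDS algorithm by $O(\sqrt{K\log N/\eta})$. Their argument requires every episode to remove a fraction $\eta$ of the remaining entropy. We keep the form of their objective, replace Shannon entropy by a multiscale entropy, and remove this requirement. For every contextual POMDP, every prior and every $K$, the new algorithm has regret at most $O(N\log(N\log K))$ times that of the Bayes-optimal learner, up to a vanishing additive term. Rewards may be hidden and contexts need not be identifiable. For large $K$, no fixed concave entropy and no temperature schedule can achieve a ratio below order $N\log\log K$, so our ratio is optimal for this type of objective. For Shannon entropy the ratio is $\Omega(\sqrt K/\log K)$ already with three contexts.

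## 1. Introduction

An agent acting under partial observability often knows only that its environment is one of finitely many models. A contextual POMDP (CPOMDP) describes this situation by a latent context that selects the dynamics, sensors and rewards. The Bayes-optimal learner for $K$ episodes plans over all of them jointly. C-IDS (Shi et al., 2026) plans one episode at a time. It maximizes the posterior value plus $\tau$ times the mutual information between the context and the trajectory.

The main result of Shi et al., their Theorem 3.8, is a Bayesian regret bound of order $TR_{\max}\sqrt{K\log N/\eta}$, where $T$ is the episode length and $R_{\max}$ bounds the rewards. The constant $\eta$ enters through the inequality
$$I(C;Y^k\mid\mathcal H_{k-1})\ge\eta\,H(C\mid\mathcal H_{k-1}),\qquad k\le K, \tag{1}$$
for the context $C$, trajectory $Y^k$ and history $\mathcal H_{k-1}$. This inequality is a real hypothesis: without it, C-IDS can have linear regret (Proposition 4.2).

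To see the difficulty, picture a robot with three candidate maps. Two are likely and differ in a nearly irrelevant detail. The third is unlikely but calls for another route. Shannon entropy pays almost a full bit for settling the detail and very little for testing the third map. Raising the temperature scales both payments equally, so the robot settles the detail first. We ask how close one-episode planning can come to the Bayes-optimal learner if the entropy is chosen well.

**Contribution.** Let $\mathrm{OPT}$ be the least Bayesian regret of any learner on the given instance, and let $R\le 2TR_{\max}$ bound the regret of one episode.

- We introduce multiscale C-IDS (MC-IDS). On every CPOMDP its regret is at most $\log(16N\log K)\,(1020N\,\mathrm{OPT}+R/K)$ (Theorem 3.6). It therefore inherits any rate that is achievable on the instance.
- For large $K$ this ratio is optimal, up to a universal constant, among all concave entropies and temperature schedules (Theorem 4.1).
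- When the contexts are distinguishable, MC-IDS has regret $O(\log K)$ (Proposition 3.7).
- Under (1), the original C-IDS has regret at most $\tau\log N+O(R\log\log N/\eta)$ for all $K$, and the second term is sharp (Proposition 3.9).

**Related Work.** Information-directed sampling (IDS) is due to Russo and Van Roy (2014), and Hao and Lattimore (2022) analyze its additive form. These works prove bounds $\sqrt{\Gamma KH(C)}$, with $\Gamma$ a worst-case information ratio. Lattimore and Szepesvári (2019) and Lattimore and György (2021) allow other potentials, including Tsallis entropies, and we build on that idea. The decision-estimation coefficient (Foster et al., 2021; 2023a) controls minimax regret, with known gaps when rewards are hidden (Foster et al., 2023b). None of these results compares an algorithm with the optimum for the given prior and horizon.

Instance-optimal regret is well understood as $K\to\infty$ with the instance fixed (Agrawal et al., 1989; Graves and Lai, 1997; Komiyama et al., 2015), including for a variant of IDS (Kirschner et al., 2021). Wagenmaker and Foster (2023) give finite-time versions. These results have sharper leading constants than ours, but they carry instance-dependent additive terms that can dominate at a given $K$. Our guarantee is uniform over instances and horizons.

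The closest guarantee in form is that of Sellke and Valiant (2026), conjectured by Guha and Munagala (2014): Thompson sampling makes at most twice the optimal expected number of mistakes. It requires independent arms and counts mistakes rather than regret. Hirling et al. (2025) compare IDS with the optimal policy in two-state Bernoulli bandits, and they also add a horizon term to the information gain. We know of no earlier bound on the ratio to $\mathrm{OPT}$ for an information-directed rule on arbitrary finite model classes.

Three further ideas are borrowed. The link between the temperature and a linear information ratio is from Shi et al., following Dinkelbach (1967). Running a learner in a reference model until a stopping time is a lower-bound device from the decision-estimation literature (Foster et al., 2023a; Glasgow and Rakhlin, 2023). The distraction of Shannon information by irrelevant uncertainty was noted in active learning by Golovin et al. (2010).

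## 2. Contextual Partially Observable Markov Decision Process

A CPOMDP consists of $N\ge2$ POMDPs, indexed by $c\in\mathcal C$, with common state, action and observation spaces. A context $C$ is drawn once from a prior $p_1$ of full support. The agent then plays $K\ge2$ episodes of length $T$.

Let $\Pi$ be a class of within-episode policies. In context $c$, policy $\pi$ has value $V_c(\pi)$ and produces an observed trajectory $Y$ with law $P_c^\pi$. The rewards may or may not be part of $Y$. The *gap* of $\pi$ is
$$g_c(\pi)=\max_{\pi'\in\Pi}V_c(\pi')-V_c(\pi).$$

A *learner* maps the history $\mathcal H_{k-1}=(\pi_i,Y^i)_{i<k}$ to a distribution $q_k$ on $\Pi$ and plays $\pi_k\sim q_k$. Functions of a policy extend to distributions by averaging. Writing $\mathbb E_c$ for expectation in context $c$, define
$$\mathrm{BR}=\sum_c p_1(c)\,\mathbb E_c\sum_{k=1}^K g_c(\pi_k),\qquad \mathrm{OPT}=\inf_{\text{learners}}\mathrm{BR}.$$

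Let $p_k$ be the posterior before episode $k$, and put $\bar V_k=\sum_cp_k(c)V_c$ and $\bar g_k=\sum_cp_k(c)g_c$. Let $I_k(\pi)$ be the mutual information between $C\sim p_k$ and the trajectory of $\pi$. C-IDS maximizes $\bar V_k+\tau I_k$. Logarithms are natural unless a base is shown.

### 2.1. Planning with a Multiscale Information-Directed Objective

Set $M=\lceil\log_2\log_2(K^2)\rceil$ and $\delta=2^{-2^M}$, so that $\delta\le K^{-2}$ and $2^M\le4\log_2K$. For a probability vector $u$ on $\mathcal C$, define the *multiscale entropy*
$$\Phi(u)=\prod_{j\in\mathcal C}\phi\big(Nu(j)\big)^{1/N},\qquad \phi(x)=2^{-M}+\sum_{m=1}^M2^{-m}x^{2^{-m}}.$$

For small $x\ge\delta$, the function $\phi(x)$ is of order $1/\log(1/x)$. Doubling the evidence against a context therefore earns about the same relative decrease of $\Phi$, however unlikely that context already is.

The function $\phi$ is concave and increasing, with $\phi(1)=1$. Hence $\Phi$ is concave and attains its maximum, $1$, at the uniform vector. Some $j$ has $Nu(j)\ge1$, so
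$$2^{-M(N-1)/N}\le\Phi(u)\le1. \tag{2}$$

Draw $Y$ from $P_u^\pi=\sum_cu(c)P_c^\pi$, and let $u'$ be the Bayes update of $u$. The *multiscale information gain* is
$$J(u,\pi)=1-\frac{\mathbb E\,\Phi(u')}{\Phi(u)}\in[0,1).$$

We evaluate it at the normalized likelihood $u_k(c)\propto p_k(c)/p_1(c)$, which equals $p_k$ when the prior is uniform. MC-IDS plays
$$\pi_k\in\arg\max_\pi\ \bar V_k(\pi)+\tau_kJ(u_k,\pi),\qquad \tau_k=\min_\pi\frac{\bar g_k(\pi)}{J(u_k,\pi)+1/K}. \tag{3}$$

The function $\bar g_k-\tau_k(J+1/K)$ is nonnegative and vanishes exactly at the minimizers of the ratio. Since $\bar V_k+\bar g_k$ does not depend on $\pi$, the two optimization problems in (3) have the same solutions.

## 3. Regret Analysis of the MC-IDS Algorithm

> **Algorithm 1 (MC-IDS).** Start from the prior $p_1$ and the uniform vector $u_1$. For $k=1,\dots,K$:
> 1. Compute $\tau_k$ and $\pi_k$ from (3).
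> 2. Execute $\pi_k$ and observe $Y^k$.
> 3. Update $p_k$ and $u_k$ by Bayes' rule.

**Assumption 3.1 (Bounded gaps).** $g_c(\pi)\le R$ for all $c$ and $\pi$. If rewards are bounded by $R_{\max}$ in absolute value, one may take $R=2TR_{\max}$.

**Assumption 3.2 (Optimizers).** The maxima and minima over $\Pi$ are attained, and optimizers can be chosen measurably.

To allow inexact planning, call a learner *$a$-approximate* if
$$\bar g_k(q_k)\le a\,\tau_k\,(J_k+1/K)\ \text{ for all }k,\qquad\text{where }J_k=J(u_k,q_k).$$
MC-IDS is $1$-approximate.

We first move the prior into the losses. Put $\lambda_c=Np_1(c)$ and
$$\rho(u,\pi)=\sum_cu(c)\lambda_cg_c(\pi),\qquad \Psi(u)=\min_\pi\frac{\rho(u,\pi)}{J(u,\pi)+1/K}.$$

Let $\mathbb E_U$ denote expectation when the same learner faces a uniformly drawn context. Under this law the posterior is $u_k$. Also, $\rho(u_k,\cdot)$ is a positive multiple of $\bar g_k$. An $a$-approximate learner therefore satisfies
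$$\mathrm{BR}=\mathbb E_U\sum_k\lambda_Cg_C(\pi_k)=\mathbb E_U\sum_k\rho(u_k,q_k)\le a\,\mathbb E_U\sum_k\Psi(u_k)\,(J_k+1/K). \tag{4}$$
The next two subsections bound the two factors in the last sum.

### 3.1. Bound for the Information Ratio $\Psi$

Fix $u$, and call $j$ *active* if $Nu(j)\ge\delta$. For active $j$, let $m_j$ be the least $m\in\{1,\dots,M\}$ with $(Nu(j))^{2^{-m}}\ge1/2$. Define
$$\alpha_j=2^{-m_j},\qquad \xi_j^\pi=\frac{dP_j^\pi}{dP_u^\pi},\qquad h_j(\pi)=1-\mathbb E_{P_u^\pi}\big[(\xi_j^\pi)^{\alpha_j}\big]\ge0 .$$

**Lemma 3.3.** For every $\pi$,
$$J(u,\pi)\ge\frac1{10N}\sum_{j\text{ active}}h_j(\pi).$$
Moreover, $\phi(Nu(j))\le5\alpha_j$ whenever $m_j\ge2$.

*Proof.* See Appendix A.

The next lemma is the main step. It extracts a good single-episode policy from an arbitrary $K$-episode learner.

**Lemma 3.4.** Take any learner, and let $\ell_c$ be its expected total regret in context $c$. For every $u$,
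$$\Psi(u)\le340N\sum_c\Big(2u(c)+\frac1N\Big)\lambda_c\ell_c+\frac RK .$$

*Proof.* See Appendix A.

The proof runs the learner from scratch against the mixture $P_u$. It stops once the evidence about some context is comparable to the evidence already contained in $u$. Until then, the learner's policies are cheap under $u$. When the run stops, it has either gained information on the scale that $\Phi$ rewards or lasted all $K$ episodes.

### 3.2. Bounding the Total Information Gain

**Lemma 3.5.** For every learner and every context $c$,
$$\mathbb E_c\sum_{k=1}^K(J_k+1/K)\le\log(16N\log K).$$

*Proof.* See Appendix A.

We need this bound in each context separately, because $\Psi(u_k)$ and $J_k$ are correlated.

### 3.3. Final Regret Bound

**Theorem 3.6 (Bayesian regret of MC-IDS).** Under Assumptions 3.1 and 3.2, for every CPOMDP, every prior and every $K\ge2$, MC-IDS satisfies
$$\boxed{\ \mathrm{BR}\le\log(16N\log K)\,\Big(1020\,N\cdot\mathrm{OPT}+\frac RK\Big).\ }$$
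An $a$-approximate learner satisfies $a$ times this bound.

*Proof.* Take any comparison learner, with regrets $\ell_c$ and Bayesian regret $B=\frac1N\sum_c\lambda_c\ell_c$. Lemma 3.4 states that $\Psi(u)\le\sum_cu(c)b_c$, where
$$b_c=340N(2\lambda_c\ell_c+B)+R/K .$$
Since $J_k$ is a function of $\mathcal H_{k-1}$, we have $\mathbb E_U[u_k(c)(J_k+1/K)]=\frac1N\mathbb E_c[J_k+1/K]$. By (4) and Lemma 3.5,
$$\mathrm{BR}\le a\log(16N\log K)\cdot\frac1N\sum_cb_c=a\log(16N\log K)\,(1020NB+R/K).$$
Take the infimum over the comparison learner. ∎

### 3.4. Explicit Rates

Write $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. For distinguishable contexts, the rate $\sqrt K$ improves to $\log K$ without using (1).

**Proposition 3.7.** Suppose that for each pair $c\ne j$ some policy has $\mathsf H^2(P_c^\pi,P_j^\pi)\ge\gamma>0$. Let $\lambda_{\max}=N\max_cp_1(c)$. Then MC-IDS satisfies
$$\mathrm{BR}\le\frac{640N\lambda_{\max}R\log_2K}{\gamma}+2R .$$

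*Proof.* See Appendix B.

When $N$ is large, classical information-ratio bounds can be smaller than Theorem 3.6. A single learner attains both.

**Corollary 3.8.** Suppose that at every posterior some distribution $q$ on $\Pi$ has $\bar g_k(q)^2\le\Gamma I_k(q)$. Then there is a $2$-approximate learner that also satisfies $\mathrm{BR}\le2\sqrt{\Gamma KH(p_1)}$.

*Proof.* Let $\pi$ solve (3). Choose $\theta\in[0,1]$ with $\theta\bar g_k(\pi)=(1-\theta)\bar g_k(q)$. Let $q_k$ play $\pi$ with probability $\theta$ and draw from $q$ otherwise. Then
$$\bar g_k(q_k)=2\theta\bar g_k(\pi)\le2\tau_k(J_k+1/K),\qquad \bar g_k(q_k)^2=4(1-\theta)^2\bar g_k(q)^2\le4\Gamma I_k(q_k).$$
Apply Cauchy–Schwarz and the chain rule $\mathbb E\sum_kI_k(q_k)\le H(p_1)$. ∎

We can also sharpen the theorem of Shi et al. for their own algorithm under their own hypothesis. We need (1) only on average over histories.

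**Proposition 3.9.** Suppose C-IDS satisfies $\mathbb E\,I_k(\pi_k)\ge\eta\,\mathbb E\,H(p_k)$ for all $k\le K$, where $0<\eta\le1$. Then
$$\mathrm{BR}\le\tau\log N+R\min\Big\{K,\ \frac{2+\log_+\log N}{\eta}\Big\}.$$
Conversely, for $\eta\le1/2$ and $N=2^n$, there is an instance on which every learner satisfies this hypothesis and $\mathrm{OPT}\ge\frac R4\min\{K,\frac{\log n}{2\eta}\}$.

*Proof.* See Appendix B.

## 4. Lower Bounds

**Environment.** Our examples have $T=1$, $R=1$, a uniform prior and finitely many actions. An action $\mathsf a$ earns the hidden reward $-g_c(\mathsf a)$ and leads to its own state, which emits the observation. Thus any table of gaps and observation laws defines a CPOMDP, provided each context has an action of gap zero.

Let $\mathcal E$ be a concave real function on the simplex. A policy is *dominated* if another policy has strictly smaller $\bar g_k$ and at least as large an expected decrease of $\mathcal E(p_k)$. A learner is *$\mathcal E$-directed* if it never plays a dominated policy.

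This class contains every maximizer of $\bar V_k-\tau_k\mathbb E\,\mathcal E(p_{k+1})$ with $\tau_k\ge0$, even when the temperatures depend on the instance and the history. Under a uniform prior it contains both C-IDS and MC-IDS.

**Theorem 4.1.** Let $N\ge3$ and $D\ge1$ be integers, and let $K\ge(ND)^{2^{D+3}}$. For every concave $\mathcal E$, which may depend on $N$ and $K$, there is a CPOMDP with $N$ contexts on which every $\mathcal E$-directed learner has
$$\mathrm{BR}\ge\frac{(N-2)D}{26}\Big(\mathrm{OPT}+\frac RK\Big).$$

*Proof.* See Appendix C.

**Result Discussion.** Let $K\ge N^{16}$ and take the largest admissible $D$. Then $\log(16N\log K)=O(D+\log N)$. The best worst-case value of $\mathrm{BR}/(\mathrm{OPT}+R/K)$ in this class therefore lies between $\Omega(ND)$ and $O(N(D+\log N))$.

Once $K$ is large enough that $D\ge\log N$, both bounds are $\Theta(N\log\log K)$ with universal constants. For smaller $K$ in this range they differ by at most a factor $O(\log N)$.

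**Baseline Comparison.** Shannon entropy is polynomially worse.

**Proposition 4.2.**

(a) There is a CPOMDP with two distinguishable contexts on which C-IDS with any fixed $\tau>0$ has $\mathrm{BR}\ge\frac K2\min\{1,2/\tau\}$ for all $K$.

(b) For each $K\ge3$ there is a CPOMDP with three contexts and $\mathrm{OPT}\le18\log K+3$, on which C-IDS with any positive, history-dependent temperatures has $\mathrm{BR}\ge\sqrt{K/12}$.

*Proof.* See Appendix C.

Part (a) shows that $\eta$ in (1) cannot be a universal constant. MC-IDS has regret $O(\log K)$ on the first instance and $O(\log K\log\log K)$ on the second.

## 5. Conclusion and Future Work

With a suitable entropy, one-episode planning comes within a factor $O(N\log(N\log K))$ of the Bayes-optimal regret in every CPOMDP. For large $K$, no fixed entropy improves on this by more than a constant.

Our results are statistical. Like C-IDS, MC-IDS needs a planner for one episode, and we make no claim about its running time. It remains open whether the term $N\log N$ is necessary for moderate $K$, and which structural conditions allow a ratio polylogarithmic in $N$.

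## Impact Statement

This work is theoretical, and we foresee no direct societal impact.

## A. Proofs of Lemmas

**Proof of Lemma 3.3.** Write $x_j=Nu(j)$ and $x_j'=Nu'(j)$. Then $x_j'=x_j\xi_j^\pi(Y)$ if $x_j>0$, and $x_j'=0$ otherwise. The AM–GM inequality gives
$$J(u,\pi)\ge\frac1N\sum_j\frac{\phi(x_j)-\mathbb E\,\phi(x_j')}{\phi(x_j)} .$$
By Jensen's inequality, each power in $\phi$ contributes a nonnegative amount to each numerator. Keeping only the power $\alpha_j$ for each active $j$ gives
$$J(u,\pi)\ge\frac1N\sum_{j\text{ active}}\frac{\alpha_jx_j^{\alpha_j}}{\phi(x_j)}\,h_j(\pi).$$
It remains to show that each coefficient is at least $1/10$.

If $m_j=1$, then $x_j\ge1/4$ and $\phi(x_j)\le\max\{1,\sqrt{x_j}\}\le2\sqrt{x_j}$. The coefficient is at least $1/4$.

If $m=m_j\ge2$, minimality gives $x_j<2^{-2^{m-1}}$. The constant term of $\phi(x_j)$ and the terms of index at least $m$ total at most $2\alpha_j$. The term of index $m-i$ is at most $\alpha_j2^{i-2^{i-1}}$, and $\sum_{i\ge1}2^{i-2^{i-1}}<3$. Hence $\phi(x_j)\le5\alpha_j$. Since $x_j^{\alpha_j}\ge1/2$, the coefficient is at least $1/10$. ∎

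**Proof of Lemma 3.4.** Fix $u$. Run the given learner in an artificial environment that answers each policy $\pi_t$ with a fresh draw $Y^t\sim P_u^{\pi_t}$. Denote the resulting law by $Q$. For active $j$, put
$$L_j(t)=\prod_{s\le t}\xi_j^{\pi_s}(Y^s),\qquad Z_j(t)=L_j(t)^{\alpha_j}.$$
Then $L_j$ is a $Q$-martingale of mean one, and
$$\mathbb E_Q\big[L_j(t-1)g_j(\pi_t)\big]=\mathbb E_j\,g_j(\pi_t). \tag{5}$$

Let $X$ be the event that $Z_j(t)\notin(2^{-1/2},2^{1/2})$ for some active $j$ and some $t\le K$. Let $\sigma$ be the first such $t$ on $X$, and let $\sigma=K$ otherwise.

*Step 1: cost up to $\sigma$.* For active $j$ and $t\le\sigma$ we have $L_j(t-1)>2^{-2^{m_j-1}}$. The right side equals $1/2$ if $m_j=1$, and exceeds $Nu(j)$ if $m_j\ge2$. In both cases,
$$u(j)\le\big(2u(j)+1/N\big)L_j(t-1).$$
Inactive contexts contribute at most $\frac\delta N\sum_j\lambda_jR=\delta R$ to $\rho(u,\pi)$. Together with (5), this gives
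$$\mathbb E_Q\sum_{t\le\sigma}\rho(u,\pi_t)\le\sum_c\big(2u(c)+1/N\big)\lambda_c\ell_c+\delta R\,\mathbb E_Q\sigma. \tag{6}$$

*Step 2: information up to $\sigma$.* For $z\ge0$ and $0<\alpha\le1/2$, Bernoulli's inequality gives $\alpha(z^{1/\alpha}-1)\ge(z^2-1)/2$. Therefore
$$\alpha(z^{1/\alpha}-1)+1-z\ge\tfrac12(1-z)^2 .$$
Apply this with $z=Z_j(\sigma)$ and $\alpha=\alpha_j$, and use $\mathbb E_QL_j(\sigma)=1$:
$$\tfrac12\mathbb E_Q\big(1-Z_j(\sigma)\big)^2\le1-\mathbb E_QZ_j(\sigma)=\mathbb E_Q\sum_{t\le\sigma}Z_j(t-1)h_j(\pi_t)\le\sqrt2\,\mathbb E_Q\sum_{t\le\sigma}h_j(\pi_t).$$
The equality holds because, given the past and $\pi_t$, the mean of $Z_j(t)$ is $Z_j(t-1)(1-h_j(\pi_t))$.

On $X$, some active $j$ has $\frac12(1-Z_j(\sigma))^2\ge\frac12(1-2^{-1/2})^2>\frac1{24}$. Summing over active $j$ and applying Lemma 3.3,
$$\mathbb E_Q\sum_{t\le\sigma}J(u,\pi_t)\ge\frac{Q(X)}{240\sqrt2\,N}\ge\frac{Q(X)}{340N}.$$

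*Step 3: the ratio.* Let $W=\mathbb E_Q\sum_{t\le\sigma}(J(u,\pi_t)+1/K)$. Since $\sigma=K$ off $X$,
$$W\ge\frac{Q(X)}{340N}+1-Q(X)\ge\frac1{340N},\qquad\text{and also}\qquad W\ge\frac{\mathbb E_Q\sigma}K .$$
By the definition of $\Psi$, the left side of (6) is at least $\Psi(u)W$. Divide (6) by $W$ and use $K\delta\le1/K$. ∎

**Proof of Lemma 3.5.** By the definition of $J$,
$$\mathbb E_U[\Phi(u_{k+1})\mid\mathcal H_{k-1}]=(1-J_k)\Phi(u_k)\le e^{-J_k}\Phi(u_k).$$
Thus $\Phi(u_k)\exp(\sum_{i<k}J_i)$ is a supermartingale starting at $1$. Let $A=\sum_{k\le K}J_k$. By (2), $\mathbb E_Ue^A\le2^M$, and so $\mathbb E_ce^A\le N2^M$. Jensen's inequality yields
$$\mathbb E_cA+1\le\log(eN2^M)\le\log(4eN\log_2K)\le\log(16N\log K).\qquad∎$$

## B. Proofs of the Explicit Rates

**Proof of Proposition 3.7.** Put $\nu=N/(N-1)$. Fix $u$, and let $c$ and $j$ index its largest and second largest entries.

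If $j$ is inactive, an optimal policy for $c$ has $\rho\le\delta R$. Hence $\Psi(u)\le R/K$.

If $j$ is active, take $\pi$ with $\mathsf H^2(P_c^\pi,P_j^\pi)\ge\gamma$. We have $\alpha_c=1/2$. Also, $\xi^\alpha\le1-2\alpha+2\alpha\sqrt\xi$ for $\alpha\le1/2$. These facts and the triangle inequality for $\mathsf H$ give
$$h_c(\pi)+h_j(\pi)\ge2\alpha_j\big[\mathsf H^2(P_c^\pi,P_u^\pi)+\mathsf H^2(P_j^\pi,P_u^\pi)\big]\ge\alpha_j\gamma .$$

Next, $\Phi(u)^\nu\le8\alpha_j$. For $m_j=1$ this follows from $\Phi\le1$. For $m_j\ge2$, Lemma 3.3 and $\phi(N)\le\sqrt N$ give
$$\Phi(u)^\nu\le\phi(N)^{1/(N-1)}\phi(Nu(j))\le5\sqrt2\,\alpha_j .$$
By Lemma 3.3, $J(u,\pi)\ge\gamma\Phi(u)^\nu/(80N)$. Since $\rho\le\lambda_{\max}R$, in both cases
$$\Psi(u)\le\frac{80N\lambda_{\max}R}\gamma\,\Phi(u)^{-\nu}+\frac RK .$$

Jensen's inequality gives $\mathbb E_U[\Phi(u_{k+1})^{-\nu}\mid\mathcal H_{k-1}]\ge(1+J_k)\Phi(u_k)^{-\nu}$, and $\Phi^{-\nu}\le2^M$ by (2). Telescoping,
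$$\mathbb E_U\sum_k\Phi(u_k)^{-\nu}(J_k+1/K)\le2\cdot2^M\le8\log_2K .$$
Substitute into (4), using $J_k+1/K\le2$ for the term $R/K$. ∎

**Proof of Proposition 3.9.** An optimal policy for the most probable context has
$$\bar g_k\le R\big(1-\max_cp_k(c)\big)\le R\min\{1,H(p_k)\}.$$
Comparing it with $\pi_k$ in the C-IDS objective gives $\bar g_k(\pi_k)\le R\min\{1,H(p_k)\}+\tau I_k(\pi_k)$.

The information terms total at most $\tau\log N$ in expectation. The hypothesis gives $\mathbb E H(p_k)\le e^{-\eta(k-1)}\log N$. The upper bound now follows from
$$\sum_{k\ge1}\min\{1,e^{-\eta(k-1)}\log N\}\le1+\int_0^\infty\min\{1,e^{-\eta t}\log N\}\,dt\le\frac{2+\log_+\log N}\eta .$$

For the converse, let $C$ be uniform on $\{0,1\}^n$. An action is a guess of $C$, with gap $R$ when it is wrong. After each action, every bit is revealed independently with probability $\eta$. The hypothesis then holds with equality.

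If $k-1\le\frac{\log n}{2\eta}$, then $n(1-\eta)^{k-1}\ge1$. So some bit is still hidden in episode $k$ with probability at least $1-1/e$. In that case the guess is wrong with probability at least $1/2$. Each such episode costs at least $R/4$. ∎

## C. Proofs of the Lower Bounds

**Proof of Theorem 4.1.** Label the contexts $0,\dots,N-1$. Put
$$P=ND,\qquad\omega_m=P^{-2^{m+2}},\qquad\varepsilon=\omega_D .$$
Then $\omega_{m+1}=\omega_m^2$, and $P\varepsilon\le\omega_m\le P^{-4}$ for $0\le m<D$.

Subtracting a linear function from $\mathcal E$ changes no expected decrease. We may therefore assume that $\mathcal E$ vanishes at the vertices, so that $\mathcal E\ge0$. Let $F(w)=\|w\|_1\mathcal E(w/\|w\|_1)$ for nonzero $w\ge0$. This function is nonnegative and superadditive, hence nondecreasing in each coordinate.

The *test* with parameter $v\in[0,1]^N$ is silent with probability $v_i$ in context $i$, and otherwise announces $i$. If the current likelihood vector is $w$, silence replaces it by the coordinatewise product $wv$. The expected decrease of $\mathcal E$ is
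$$\big(F(w)-F(wv)\big)/\|w\|_1 .$$
Call $\sum_iw_ig_i(\mathsf a)$ the *cost* of action $\mathsf a$. It is proportional to $\bar g_k(\mathsf a)$, and it equals $N$ times the contribution of the current history to $\mathrm{BR}$.

*Step 1: a context that $\mathcal E$ undervalues.* Choose a uniformly random ordering $i_1,\dots,i_{N-2},j$ of $\{1,\dots,N-1\}$. Independently choose $\mu$ uniformly from $\{0,\dots,D-1\}$.

For $1\le r\le N-2$, let $w(r;y,x)$ have entries $0$ at $i_1,\dots,i_{r-1}$, entry $y$ at $i_r$, entry $x$ at $j$, and $1$ elsewhere. For $0\le m<D$, call $(r,m)$ *good* if
$$F\big(w(r;\omega_m^2,\omega_\mu)\big)\le F\big(w(r;\omega_m,\omega_\mu^2)\big). \tag{7}$$

Exchanging $(i_r,m)$ with $(j,\mu)$ exchanges the two sides of (7). So for each $r$ and uniformly random $m$, the pair is good with probability at least $1/2$. Fix an ordering and a $\mu$ for which the number $G$ of good pairs is at least $(N-2)D/2$. Note that $G\le P$.

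List the vectors $w(r;\omega_m,1)$ of the good pairs in lexicographic order of $(r,m)$, as $w^1,\dots,w^G$. Put $w^0=(1,\dots,1)$ and $w^{G+1}=w(N-2;0,1)$. This sequence decreases coordinatewise.

*Step 2: the instance.* The actions are as follows.

- For each $c$, the action $\mathsf a_c$ gives no observation and has gap $\mathbf 1\{C\ne c\}$.
- For $0\le l\le G$, the action $\mathsf b_l$ is the test $v=w^{l+1}/w^l$, with $0/0=1$. Its gaps are $g_0=(2-l/P)\varepsilon$ and $g_i=\min\{1,P^{-3}\varepsilon/w_i^l\}$ for $i\ge1$. The latter equals $1$ when $w_i^l=0$.
- The action $\mathsf e$ is the test with $v_j=\omega_\mu$ and all other entries $1$. Its gaps are $g_0=3\varepsilon$ and $g_i=g_i(\mathsf b_1)$ for $i\ge1$.
- The action $\mathsf z$ reveals the context. Its gap is $\varepsilon/\omega_\mu^2\le1$ in context $j$ and $0$ elsewhere.

Consider the learner that plays $\mathsf b_0,\mathsf e,\mathsf e,\mathsf z$ and switches to $\mathsf a_C$ as soon as $C$ is revealed. The four costs are at most $3\varepsilon,4\varepsilon,4\varepsilon,\varepsilon$. Since $1/K\le\varepsilon^2\le\varepsilon/N$,
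$$\mathrm{OPT}+1/K\le13\varepsilon/N. \tag{8}$$

*Step 3: the choices of a directed learner.* Say the learner is in state $(l,x)$ if its likelihood vector is $w^l$ with entry $j$ replaced by $x$. Consider the states with $l\le G$ and $x\in\{1,\omega_\mu\}$. The initial state is $(0,1)$.

In such a state, each of the following actions costs at least $P\varepsilon$.

- Any $\mathsf a_c$ costs at least $x\ge P\varepsilon$, since it is wrong in context $0$ or in context $j$.
- The action $\mathsf z$ costs at least $\varepsilon/\omega_\mu\ge P\varepsilon$.
- For $\mathsf b_{l'}$ with $l'>l$, some $i\notin\{0,j\}$ has $w_i^l\ge P\varepsilon$ and $w_i^{l'}\le P^{-4}w_i^l$. That context alone contributes at least $P\varepsilon$.
- When $l=0$, the same argument with $l'=1$ applies to $\mathsf e$.

The action $\mathsf b_l$ costs at most $(2-l/P+P^{-2})\varepsilon$. It is therefore strictly cheaper than $\mathsf e$ and than every $\mathsf b_{l'}$ with $l'<l$.

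Now let $l\ge1$, with good pair $(r,m)$. Silence under $\mathsf b_l$ multiplies entry $i_r$ by at most $\omega_m$. Silence under $\mathsf b_{l'}$ with $l'<l$ multiplies that entry by at least $\omega_m$ and changes no other nonzero entry. By monotonicity of $F$, the action $\mathsf b_{l'}$ is dominated by $\mathsf b_l$. If $x=\omega_\mu$, then (7) and monotonicity show that $\mathsf e$ is also dominated by $\mathsf b_l$.

The only remaining choices are $\mathsf b_l$, which on silence leads to $(l+1,x)$, and $\mathsf e$ when $x=1$, which on silence leads to $(l,\omega_\mu)$. Each costs at least $\varepsilon$.

Fix the learner's internal randomness and follow the silent history for $G\le K$ episodes. Either one action costs at least $P\varepsilon\ge G\varepsilon$, or all $G$ actions cost at least $\varepsilon$. Hence $\mathrm{BR}\ge G\varepsilon/N$. Combining this with (8) proves the theorem. ∎

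**Proof of Proposition 4.2.** We begin with (b). The contexts are $1,2,3$ and the actions are $\mathsf a_1,\mathsf a_2,\mathsf a_3,\mathsf e,\mathsf b$. Set $g_c(\mathsf a_c)=0$ and $g_1(\mathsf a_2)=g_2(\mathsf a_1)=1/K$. All other gaps equal $1$. With $\beta=(3K)^{-1/2}$, the observations are as follows.

- The actions $\mathsf a_c$ give no observation.
- The action $\mathsf e$ returns a Bernoulli variable of mean $2/3$ in context $3$ and $1/3$ otherwise.
- The action $\mathsf b$ returns a label with probability $\beta$ and a blank otherwise. The label is $c$ in context $c\in\{1,2\}$, and is uniform on $\{1,2\}$ in context $3$.

To bound $\mathrm{OPT}$, play $\mathsf e$ for $n=\lceil18\log K\rceil$ episodes, or throughout if $n\ge K$. Then play $\mathsf a_3$ if most outcomes were ones, and $\mathsf a_1$ otherwise. By Hoeffding's inequality, the vote errs with probability at most $e^{-n/18}\le1/K$. Thus $\mathrm{OPT}\le n+2\le18\log K+3$.

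Now run C-IDS and write $o_k=p_k(3)/p_k(1)$. Until a label appears we have $p_k(1)=p_k(2)$, and
$$I_k(\mathsf b)=2\beta\,p_k(1)\log2,\qquad I_k(\mathsf e)\le p_k(3)\,\mathrm{KL}(P_3^{\mathsf e}\|P_1^{\mathsf e})=\tfrac13p_k(3)\log2 .$$
The two actions have the same value, so $\mathsf e$ is played only if $o_k\ge6\beta$. Playing $\mathsf e$ at worst halves $o_k$, and a blank leaves it unchanged. Since $o_1=1\ge3\beta$, we have $o_k\ge3\beta$ until a label appears.

Let $\ell_c$ be the regret of C-IDS in context $c$. Let $s$ be the probability, in context $1$, that some label appears. Then $s\le\beta\,\mathbb E_1[\text{number of plays of }\mathsf b]$, so $\ell_1\ge s/\beta$.

Every action has gap $1$ in context $1$ or in context $3$. Every history without a label is at least $3\beta$ times as likely in context $3$ as in context $1$. Hence $\ell_1+\ell_3\ge3\beta K(1-s)$. Since $1/\beta=3\beta K=\sqrt{3K}$,
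$$\mathrm{BR}\ge\tfrac13\sqrt{3K}\max\{s,1-s\}\ge\sqrt{K/12}.$$

For (a), keep only the contexts $1,3$ and the actions $\mathsf a_1,\mathsf a_3,\mathsf e$. C-IDS can choose $\mathsf e$ over $\mathsf a_1$ only if $\tau I_k(\mathsf e)\ge p_k(1)$, which forces $o_k\ge4/\tau$. Thus $o_k\ge\min\{1,2/\tau\}$ throughout, and
$$\mathrm{BR}=\tfrac12\,\mathbb E_1\sum_k\big(g_1(\pi_k)+o_kg_3(\pi_k)\big)\ge\tfrac K2\min\{1,2/\tau\}.\qquad∎$$
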